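# Average-Case Proximity for the Continuous Relaxation of Discrete L-/M-Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the distance between integer and continuous minimizers of an L$^\natural$-/M$^\natural$-convex function in $n$ variables. In the maximum norm its worst case is of order $n$, even for quadratic functions. We ask what happens when the function is arbitrary but its position relative to the integer lattice is uniformly random. Functions are assumed to have bounded sublevel sets and a feasible integer point in every position.

For L$^\natural$-convex functions we prove that the difference of the two minimizers lies within expected distance $\mathrm O(\sqrt n)$ of a fixed vector, and this order is best possible. The fixed vector can be of order $n$, but it vanishes for quadratic functions. For these, steepest descent from the relaxation solution takes $\mathrm O(\sqrt n)$ iterations on average.

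For a finite M$^\natural$-convex function whose translates are all discrete M$^\natural$-convex, each centered coordinate of the difference is dominated in convex order by a sum of $n$ independent uniform variables, and this bound is attained. For finite laminar convex functions the expected deviation is $\mathrm O(\sqrt n)$ even in the Euclidean norm.

## 1 Introduction

L$^\natural$-convex and M$^\natural$-convex functions are the two basic classes of discrete convex analysis [9]. Both can be minimized by steepest descent, at a cost governed by the distance from the initial point to a minimizer. Moriguchi and Tsuchimura [8] proposed to start from a solution of the continuous relaxation. They justified this by proximity theorems which place an integer minimizer within $\ell_\infty$-distance $n$ of that solution. Moriguchi, Shioura and Tsuchimura [7] developed the M-convex case further, and Murota and Shioura [10] determined the exact number of iterations in the L$^\natural$-convex case. Sakaue and Oki [15] studied initial points learned from earlier instances, with bounds in terms of the prediction error.

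The order $n$ in the proximity theorems cannot be improved. The simplest examples that attain it, however, choose the fractional parts of the continuous minimizer so that all rounding errors have the same sign. The experiments in [8], by contrast, use quadratic functions with random coefficients. This suggests the following question. If an adversary chooses the function, but the lattice is translated at random, how far apart are the two minimizers?

We show that their difference consists of a fixed bias and a much smaller fluctuation. For L$^\natural$-convex functions the fluctuation is $\mathrm O(\sqrt n)$ in the maximum norm (Theorem 3.1). The constant is absolute, so it does not depend on curvature or on which variables interact. The bias is zero for even functions, and in particular for quadratic functions. For other functions it can be of order $n$, but one solved instance suffices to correct it (Corollary 3.2). For finite M$^\natural$-convex functions satisfying the hypothesis of [8] in every position, we identify the extremal distribution of each coordinate (Theorem 3.4). This gives fluctuations $\mathrm O(\sqrt{n\log n})$, which we improve to $\mathrm O(\sqrt n)$ for laminar convex functions (Theorem 3.5).

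The main difficulty in the L$^\natural$-convex case is to control all coordinates at once without losing a factor $\sqrt{\log n}$. For this purpose we prove a concentration inequality for vector-valued maps that obey a maximum principle (Theorem 3.3).

Typical proximity has been studied for integer linear programs [1, 12]. For quadratic L$^\natural$-convex functions our problem is the closest vector problem in a lattice of Voronoi's first kind. McKilliam, Grant and Clarkson [6] solve it by $\mathrm O(n)$ minimum cut computations. Our result gives an expected number $\mathrm O(\sqrt n)$ when the target is uniform modulo the lattice. Models of this kind on grid graphs are known in physics as surfaces on a disordered substrate [14]. We know of no earlier average-case proximity theorem for L$^\natural$- or M$^\natural$-convex functions in general.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $\mathbf 1=(1,\dots,1)$ and $x(S)=\sum_{i\in S}x_i$. The $i$th unit vector is $\chi_i$, and $\chi_0=\mathbf 0$. The symbol $\|\cdot\|$ denotes the maximum norm, and $C$ denotes an absolute constant that may change from line to line.

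### 2.1 L-Convex Functions

A closed proper convex function $\bar g:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ is L$^\natural$-convex if
$$\bar g(p)+\bar g(q)\ge \bar g((p-\alpha\mathbf 1)\vee q)+\bar g(p\wedge(q+\alpha\mathbf 1))\qquad(p,q\in\mathbf R^n,\ \alpha\ge0),\tag{1}$$
where $\vee$ and $\wedge$ are the componentwise maximum and minimum. Discrete L$^\natural$-convexity is the same inequality for integral $p,q,\alpha$. Thus the restriction of any translate of $\bar g$ to $\mathbf Z^n$ is discrete L$^\natural$-convex.

The steepest descent algorithm replaces $p$ by a best point of the form $p\pm d$ with $d\in\{0,1\}^n$, as long as this decreases the function.

**Theorem 2.1** (consequence of [10]). *Let $p^*$ be a minimizer of a discrete L$^\natural$-convex function. Started at a point $p^\circ$ of the effective domain, steepest descent reaches a minimizer after at most $2\|p^*-p^\circ\|$ updates.*

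### 2.2 M-Convex Functions

A function $f:\mathbf Z^n\to\mathbf R$ is discrete M$^\natural$-convex if, whenever $x_i>y_i$, there is an index $k$, with $k=0$ or $x_k<y_k$, such that
$$f(x)+f(y)\ge f(x-\chi_i+\chi_k)+f(y+\chi_i-\chi_k).\tag{2}$$
For real variables, append the coordinate $x_0=-x([n])$. A convex function $\bar f:\mathbf R^n\to\mathbf R$ is M$^\natural$-convex if, whenever $i\in\{0,\dots,n\}$ and $x_i>y_i$, there is $k\in\{0,\dots,n\}$ with $x_k<y_k$ such that
$$\bar f(x)+\bar f(y)\ge\bar f(x-\alpha(\chi_i-\chi_k))+\bar f(y+\alpha(\chi_i-\chi_k))\tag{3}$$
for all sufficiently small $\alpha\ge0$.

A finite laminar convex function has the form $\sum_{S\in\mathcal T}\varphi_S(x(S))$, where $\mathcal T$ is a laminar family of nonempty sets and each $\varphi_S:\mathbf R\to\mathbf R$ is convex. Such functions are M$^\natural$-convex in both senses [9], and their translates are again laminar convex.

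### 2.3 Probabilistic Inequalities

A random variable $\xi$ is *$v$-subgaussian* if $\mathbf E\exp(\lambda\xi)\le\exp(\lambda^2v/2)$ for all real $\lambda$. Then $\Pr(\xi\ge t)\le\exp(-t^2/2v)$ for $t\ge0$. Any $N$ such variables satisfy
$$\mathbf E\max_i|\xi_i|\le\sqrt{2v\log 2N},\qquad \mathbf E\max_i\xi_i^2\le Cv\log 2N.\tag{4}$$
If a function of $m$ independent variables changes by at most $\delta$ when one variable is changed, then after centering it is $m\delta^2/4$-subgaussian (McDiarmid [5]). The same holds for the sum of $m$ numbers sampled without replacement from a list contained in an interval of length $\delta$ (Hoeffding [3]).

For an $N\times k$ matrix $A$ put
$$w(A)=k^{-1/2}\,\mathbf E\|A\gamma\|,$$
where $\gamma$ is a standard Gaussian vector. This is a norm on $N\times k$ matrices. If every row of $A$ has Euclidean length at most $r$, then (4) gives
$$w(A)\le r\sqrt{2\log(2N)/k}.\tag{5}$$
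If $B$ is an $N\times s$ matrix, then
$$|w(A)-w(B)|\le2\sqrt{\Delta\log 2N},\qquad \Delta=\max_{i,l}\left|(AA^\top/k-BB^\top/s)_{il}\right|.\tag{6}$$
This is Chatterjee's error bound in the Sudakov–Fernique inequality [2, Theorem 1.2], applied to the coordinates of the two Gaussian vectors and their negatives.

## 3 Proximity Theorems

The results for L$^\natural$-convex and M$^\natural$-convex functions are stated in Sections 3.1 and 3.2, and proved in Section 3.3. We consider closed proper convex functions $F$ with the following property.

**(H)** The sublevel sets of $F$ are bounded, $\mathbf 0\in\arg\min F$, and the effective domain of $F$ meets every translate of $\mathbf Z^n$.

For $c\in\mathbf R^n$ our problem is
$$(\mathrm P_c)\qquad\text{minimize }F(p-c)\quad\text{subject to }p\in\mathbf Z^n.$$
Its continuous relaxation is solved by $c$. Among the minimizers of $(\mathrm P_c)$, take those nearest to $c$ in the Euclidean norm, and let $p^*(c)$ be the lexicographically smallest of them. This rule corresponds to the quadratic perturbation used in [8]. Define
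$$e(c)=p^*(c)-c.$$
The map $e$ is Borel measurable and $\mathbf Z^n$-periodic. It is bounded in all cases below, by Lemmas 3.7 and 3.9. For random $c$ we call
$$b=\mathbf E\,e(c)$$
the *bias*. We say that $c$ is *uniform* if it is uniformly distributed modulo $\mathbf Z^n$.

If $F$ is even and $c$ is uniform, then $b=\mathbf 0$. Indeed, almost surely no two integer points are equidistant from $c$, and then $e(-c)=-e(c)$. Every strictly convex quadratic function is a translate of an even function satisfying (H).

### 3.1 Proximity for L-Convex Functions

The main theorem requires only that the coordinates of $c$ be independent.

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. Let $F=\bar g$ be a continuous L$^\natural$-convex function satisfying (H), and let $c_1,\dots,c_n$ be independent. Then*
$$\mathbf E\|p^*(c)-c-b\|\le C_0\sqrt n,$$
$$\Pr\left(\|p^*(c)-c-b\|\ge(C_0+\lambda)\sqrt n\right)\le\exp(-2\lambda^2)\qquad(\lambda\ge0).$$
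*If $\bar g$ is even and $c$ is uniform, these bounds hold with $b=\mathbf 0$.*

We do not compute $C_0$. The proof also gives the explicit bound $\sqrt{(n/2)\log 2n}$ for the expectation.

**Corollary 3.2.** *In Theorem 3.1, suppose that $\bar g$ is finite, and apply steepest descent to $(\mathrm P_c)$.*

*(i) From the rounding of $c+b$, the expected number of updates is at most $2C_0\sqrt n+1$. If $\bar g$ is even and $c$ is uniform, this initial point is the rounded relaxation solution.*

*(ii) From the rounding of $c+e(c')$, where $c'$ is an independent copy of $c$, the expected number of updates is at most $4C_0\sqrt n+1$.*

Section 4 shows that the order $\sqrt n$ is best possible and that the bias cannot be dropped in general.

Theorem 3.1 rests on an inequality that does not mention convexity. Let $J\subseteq I$ be finite sets. We call a map $X:\{-1,1\}^J\to\mathbf R^I$ *admissible* if it has the following two properties.

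**(A1)** If $\sigma$ and $\sigma'$ differ in one coordinate, then $\|X(\sigma)-X(\sigma')\|\le1$.

**(A2)** If $\sigma$ and $\sigma'$ agree outside a nonempty set $K\subseteq J$, then
$$\|X(\sigma)-X(\sigma')\|\le1+\max_{j\in K}|X_j(\sigma)-X_j(\sigma')|.$$

Property (A2) is a maximum principle: up to an additive constant, the output changes most at a place where the input was changed. Admissibility is preserved by fixing some variables and by deleting components outside $J$.

**Theorem 3.3.** *If $X:\{-1,1\}^n\to\mathbf R^n$ is admissible and $\sigma$ is uniformly distributed, then $\mathbf E\|X(\sigma)-\mathbf EX\|\le C\sqrt n$.*

### 3.2 Proximity for M-Convex Functions

The restriction of a continuous M$^\natural$-convex function to $\mathbf Z^n$ need not be discrete M$^\natural$-convex. The proximity theorems of [8] assume that it is, and we make this assumption for every $c$. Let $U_1,\dots,U_n$ be independent and uniformly distributed on $[-1/2,1/2]$.

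**Theorem 3.4.** *Let $F=\bar f:\mathbf R^n\to\mathbf R$ be a continuous M$^\natural$-convex function satisfying (H). Assume that $p\mapsto\bar f(p-c)$ is discrete M$^\natural$-convex for every $c$. If $c$ is uniform, then*
$$\mathbf E\,\psi(e_i(c)-b_i)\le\mathbf E\,\psi(U_1+\dots+U_n)\tag{7}$$
*for every $i\in[n]$ and every convex $\psi:\mathbf R\to\mathbf R$. In particular,*
$$\operatorname{Var}e_i(c)\le n/12,\qquad \mathbf E\|p^*(c)-c-b\|\le\sqrt{(n/6)\log 2n}.$$

An example in Section 4 gives equality in (7) for all $\psi$. We do not know whether the logarithm in the last bound is needed. It is not needed for laminar convex functions, the class used in the experiments of [8].

**Theorem 3.5.** *Let $F$ be a finite laminar convex function satisfying (H), and let $c$ be uniform. Then*
$$\mathbf E\|p^*(c)-c-b\|_2^2\le8n.$$

### 3.3 Proofs

We prove the results in the order stated. The tie-breaking rule enters through the following lemma.

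**Lemma 3.6.** *Let $x=e(c)$ and $y=e(c')$. Suppose that $d\in\mathbf Z^n$, that each $d_i$ lies weakly between $0$ and $x_i-y_i$, and that*
$$F(x-d)+F(y+d)\le F(x)+F(y).$$
*Then $d=\mathbf 0$.*

*Proof.* Minimality gives $F(x-d)=F(x)$ and $F(y+d)=F(y)$. The condition on $d$ gives
$$\|x-d\|_2^2+\|y+d\|_2^2\le\|x\|_2^2+\|y\|_2^2,$$
so both Euclidean norms are unchanged as well. By the lexicographic rule, $-d$ and $d$ are both lexicographically nonnegative. □

**Lemma 3.7.** *Let $F$ be L$^\natural$-convex and satisfy (H). Let $c,c'$ agree outside a nonempty set $K$, and put $x=e(c)$, $y=e(c')$. Then*
$$\|x-y\|\le\Big\lceil\max_{j\in K}|x_j-y_j|\Big\rceil.$$
*If $|K|=1$, then $\|x-y\|\le1$.*

*Proof.* The vector $x-y$ is integral outside $K$. Let $\alpha$ be the right-hand side of the first inequality, and put $d=(x-y-\alpha\mathbf 1)\vee\mathbf 0$. This vector vanishes on $K$, so it is integral. Moreover,
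$$x-d=x\wedge(y+\alpha\mathbf 1),\qquad y+d=(x-\alpha\mathbf 1)\vee y.$$
By (1) and Lemma 3.6 we have $d=\mathbf 0$, that is, $x-y\le\alpha\mathbf 1$. Interchanging $x$ and $y$ proves the first claim.

Let $K=\{j\}$ and suppose that $x_j-y_j\ge1$. Then $d=(x-y)\wedge\mathbf 1$ is integral and nonzero, and
$$x-d=(x-\mathbf 1)\vee y,\qquad y+d=x\wedge(y+\mathbf 1).$$
By (1), this contradicts Lemma 3.6. By symmetry $|x_j-y_j|<1$, and the first claim gives the second. □

*Proof for Theorem 3.1.* We use Theorem 3.3, which is proved below. Let $c'$ be an independent copy of $c$. For $\sigma\in\{-1,1\}^n$, let $c^\sigma$ have $j$th coordinate $c_j$ if $\sigma_j=1$ and $c'_j$ otherwise. For fixed $c,c'$, the map $X(\sigma)=e(c^\sigma)$ is admissible by Lemma 3.7. For fixed $\sigma$, the pair $(c^\sigma,c^{-\sigma})$ has the law of $(c,c')$. Hence
$$\mathbf E\|e(c)-b\|\le\mathbf E\|e(c)-e(c')\|=\mathbf E\|X(\sigma)-X(-\sigma)\|\le2\,\mathbf E\|X(\sigma)-\mathbf E_\sigma X\|\le C_0\sqrt n.$$
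By Lemma 3.7, changing one coordinate of $c$ changes $\|e(c)-b\|$ by at most $1$. McDiarmid's inequality gives the tail bound. Applied to each $e_i(c)$, together with (4), it gives the explicit bound mentioned after the theorem. □

*Proof for Corollary 3.2.* The initial point is within distance $\|e(c)-b\|+1/2$ of $p^*(c)$ in (i), and within $\|e(c)-e(c')\|+1/2$ in (ii). Apply Theorems 2.1 and 3.1. □

We turn to Theorem 3.3. For a function $u$ on the cube, let $\partial_ju$ be half its value at $\sigma_j=1$ minus half its value at $\sigma_j=-1$. This does not depend on $\sigma_j$, and $\mathbf E\,\partial_ju=\mathbf E[\sigma_ju]$. Let $DX(\sigma)$ be the matrix with columns $\partial_jX(\sigma)$. If $X$ is admissible, its entries have absolute value at most $1/2$. Define
$$\Lambda(k)=\sup\{w(\mathbf E\,DX)\mid X\text{ admissible},\ |J|=k,\ |I|\le k^4\}.$$
Clearly $\Lambda(k)\le\sqrt k/2$.

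**Lemma 3.8.** $\sup_k\Lambda(k)<\infty$.

*Proof.* Let $k\ge4$ and $s=\lceil k^{1/4}\rceil$, so that $s\le k/2$. We show that
$$\Lambda(k)\le\Lambda(s)+Ck^{-1/16}\log k.\tag{8}$$
When (8) is iterated, the argument is at least halved each time. The errors therefore have a bounded sum, and the lemma follows. To prove (8), we first reduce the number of rows to $k$ by the maximum principle, and then reduce the number of columns to $s$ by sampling.

*Step 1: smoothing.* Let $X$ be admissible with $|J|=k$ and $|I|\le k^4$, and let $Z=(X_j)_{j\in J}$. Put $\tau=k^{-1/4}$ and $\rho=1-\tau$, so that $1-\rho^2\ge\tau$. Let $\sigma$ be uniformly distributed, and obtain $\zeta$ by flipping its coordinates independently with probability $\tau/2$. The pair $(\sigma,\zeta)$ is exchangeable, and $\mathbf E[\zeta_j\mid\sigma]=\rho\sigma_j$. Define $Y(\sigma)=\mathbf E[Z(\zeta)\mid\sigma]$. Then
$$\partial_jY(\sigma)=\rho\,\mathbf E[\partial_jZ(\zeta)\mid\sigma],\tag{9}$$
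and in particular $\|\partial_jY\|\le1/2$. We need three estimates.

(a) $\mathbf E\|Y(\sigma)-Z(\sigma)\|^2\le C\tau k\log k$.

(b) $\mathbf E\big\|\sum_j\sigma_j\partial_jY(\sigma)\big\|\le C\tau^{-1}\sqrt{k\log k}$.

(c) Flipping one coordinate of $\sigma$ changes each row of $DY(\sigma)$ by at most $\tau^{-1/2}$ in Euclidean length.

For (a), it suffices by Jensen's inequality to bound $\mathbf E\|Z(\zeta)-Z(\sigma)\|^2$. Condition on the set $S$ of flipped coordinates and on $\sigma$ outside $S$. Each component of $Z(\zeta)-Z(\sigma)$ is an odd function of $(\sigma_j)_{j\in S}$ which changes by at most $2$ under one flip. It is therefore $|S|$-subgaussian. Now use (4) and $\mathbf E|S|=\tau k/2$.

For (b), we use a device similar to that of Ivanisvili, van Handel and Volberg [4]. Given $\sigma$, the variables $\zeta_j$ and $\partial_jZ(\zeta)$ are independent. Hence
$$\sum_j\sigma_j\partial_jY(\sigma)=\frac{\rho}{1-\rho^2}\,\mathbf E\Big[\sum_j(\sigma_j-\rho\zeta_j)\,\partial_jZ(\zeta)\ \Big|\ \sigma\Big].$$
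Given $\zeta$, the variables $\sigma_j-\rho\zeta_j$ are independent and centered. Each component of the inner sum is then $k/4$-subgaussian. Jensen's inequality and (4) give (b).

For (c), consider row $i$ and a flip of coordinate $l$, and put $u=\partial_lZ_i$. The $j$th entry changes by $\pm2\rho^2m_j$, where
$$m_j=\mathbf E[\partial_ju(\zeta)\mid\sigma]=\frac{\mathbf E[u(\zeta)(\zeta_j-\rho\sigma_j)\mid\sigma]}{1-\rho^2}.$$
Given $\sigma$, the variables $(\zeta_j-\rho\sigma_j)/\sqrt{1-\rho^2}$ are orthonormal. Since $|u|\le1/2$, Bessel's inequality gives $\sum_jm_j^2\le1/(4\tau)$. This proves (c).

*Step 2: reducing the rows.* We claim that
$$w(\mathbf E\,DX)\le\mathbf E\,w(DY(\sigma))+Ck^{-1/8}\log k.\tag{10}$$
For $y\in\mathbf R^J$ put $\Phi(y)=\tau^{-1}\log\sum_j2\cosh(\tau y_j)$. This function satisfies
$$\|y\|\le\Phi(y)\le\|y\|+\tau^{-1}\log2k,\qquad\|\nabla\Phi(y)\|_1\le1,$$
$$\Phi(y+v)\le\Phi(y)+\langle\nabla\Phi(y),v\rangle+\tfrac\tau2\|v\|^2.$$
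The last inequality holds because the second derivative along $v$ is $\tau$ times the variance of a random variable with values $\pm v_j$.

Fix $i\in I$ and define
$$h(\sigma)=\min_{\eta\in\{-1,1\}^J}\{X_i(\eta)+\Phi(Y(\sigma)-Z(\eta))\}.$$
By (A2) with $K=J$, we have $X_i(\eta)\ge X_i(\sigma)-1-\|Z(\sigma)-Z(\eta)\|$. This bounds $h$ from below, and the choice $\eta=\sigma$ bounds it from above. Together they give
$$|h(\sigma)-X_i(\sigma)|\le1+\tau^{-1}\log2k+\|Y(\sigma)-Z(\sigma)\|.$$
By Bessel's inequality and (a),
$$\sum_j(\mathbf E\,\partial_jh-\mathbf E\,\partial_jX_i)^2\le\mathbf E(h-X_i)^2\le Ck^{3/4}\log k.\tag{11}$$

For each $\sigma$ choose a minimizing $\eta$, and put
$$\mu_i(\sigma)=\nabla\Phi(Y(\sigma)-Z(\eta)),\qquad r_j=\partial_jh-\langle\mu_i,\partial_jY\rangle.$$
Since $\Phi$ is $1$-Lipschitz, $|\partial_jh|\le1/2$ and $|r_j|\le1$. Using the same $\eta$ after flipping $\sigma_j$, we obtain
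$$-2\sigma_j\partial_jh\le-2\sigma_j\langle\mu_i,\partial_jY\rangle+\tau/2.$$
Thus $\sigma_jr_j\ge-\tau/4$, which implies $|r_j|\le\sigma_jr_j+\tau/2$. Since $\mathbf E[\sigma_j\partial_jh]=0$, estimate (b) gives
$$\sum_j(\mathbf E\,r_j)^2\le\sum_j\mathbf E|r_j|\le\mathbf E\Big\|\sum_j\sigma_j\partial_jY\Big\|+\frac{\tau k}2\le Ck^{3/4}\log k.\tag{12}$$

Let $B$ be the matrix with rows $\mathbf E[\mu_i^\top DY]$, $i\in I$. By (11) and (12), every row of $\mathbf E\,DX-B$ has length at most $Ck^{3/8}\sqrt{\log k}$. Since $\|\mu_i\|_1\le1$, we also have $\|B\gamma\|\le\mathbf E_\sigma\|DY(\sigma)\gamma\|$ for every $\gamma$. Now (10) follows from (5) and $|I|\le k^4$.

*Step 3: sampling the columns.* Independently of $\sigma$, sample $j_1,\dots,j_s$ from $J$ without replacement. Let $K$ be this sample, and write $A_K$ for the corresponding columns of a matrix $A$.

Fix $\sigma$ and let $A=DY(\sigma)$. Each entry of $A_KA_K^\top/s$ is a sample mean of numbers in $[-1/4,1/4]$, and its expectation is the corresponding entry of $AA^\top/k$. By Hoeffding's inequality and (4), the largest deviation has expectation at most $C\sqrt{(\log k)/s}$. Hence (6) gives
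$$\mathbf E\,w(DY(\sigma))\le\mathbf E\,w(DY(\sigma)_K)+Cs^{-1/4}\log k.\tag{13}$$

*Step 4: averaging over the sampled variables.* Let $\theta_1,\dots,\theta_s$ be further independent fair signs. Obtain $\sigma^t$ from $\sigma$ by multiplying the coordinates $j_1,\dots,j_t$ by $\theta_1,\dots,\theta_t$, respectively. Since $\partial_{j_t}Y(\sigma^{t-1})=\partial_{j_t}Y(\sigma^t)$, we can write
$$DY(\sigma)_K-DY(\sigma^s)_K=P-Q,$$
where the $t$th columns of $P$ and $Q$ are, respectively,
$$\partial_{j_t}Y(\sigma)-\partial_{j_t}Y(\sigma^{t-1})\qquad\text{and}\qquad\partial_{j_t}Y(\sigma^s)-\partial_{j_t}Y(\sigma^t).$$
Starting from $\sigma^s$ and reversing the sequence $(j_t,\theta_t)$ preserves the law of the process. It turns $P$ into $Q$ with its columns reversed. Hence $\mathbf E\,w(P)=\mathbf E\,w(Q)$.

Given $\sigma$ and the first $t-1$ pairs, $j_t$ is uniformly distributed on at least $k/2$ indices. By (c), the conditional expectation of $P_{it}^2$ is at most $2s^2/(\tau k)$. Also $P_{it}^2\le1$, and $\exp(z)\le1+2z$ on $[0,1]$. As $s\le2k^{1/4}$, it follows that
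$$\mathbf E\exp\Big(\sum_tP_{it}^2\Big)\le\exp\big(4s^3/(\tau k)\big)\le\exp(32)$$
for each row $i$. Thus $\mathbf E\max_i\sum_tP_{it}^2\le32+\log k$, and (5) gives $\mathbf E\,w(P)\le Cs^{-1/2}\log k$. By convexity of $w$,
$$\mathbf E\,w(DY(\sigma)_K)\le\mathbf E\,w\big(\mathbf E_\theta DY(\sigma^s)_K\big)+Cs^{-1/2}\log k.\tag{14}$$

Finally, fix $\sigma$ and $K$. The coordinates of $\sigma^s$ in $K$ are independent fair signs, and they remain so after the noise of Step 1 is applied. By (9), the matrix $\mathbf E_\theta DY(\sigma^s)_K$ is therefore $\rho$ times a convex combination of matrices $\mathbf E\,DZ'$, where $Z'$ is obtained from $Z$ by fixing the variables outside $K$. Each $Z'$ is admissible, with $s$ variables and $k\le s^4$ components. So the first term on the right of (14) is at most $\Lambda(s)$. Combining (10), (13) and (14) proves (8). □

*Proof for Theorem 3.3.* We bound the deviation by random sums of derivatives, in the manner of Pisier's inequality [13]. Revealing the coordinates in random order for this purpose goes back at least to Naor and Schechtman [11].

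Write $u^K$ for the average of a function $u$ over the variables in $K$. For $j\in K$ we have $X^{K\setminus\{j\}}-X^K=\sigma_j(\partial_jX)^K$. Remove the elements of $[n]$ in a uniformly random order, and average the resulting telescoping sum over the order. This gives
$$X-\mathbf EX=\sum_{k=1}^n\frac1k\binom nk^{-1}\sum_{|K|=k}\ \sum_{j\in K}\sigma_j(\partial_jX)^K.$$
For each $k<n^{1/4}$, the $k$th term has norm at most $1/2$.

For $k\ge n^{1/4}$, fix $K$ and the variables outside it. The vectors $(\partial_jX)^K$ are then the columns of $\mathbf E\,DX'$ for an admissible map $X'$ with $k$ variables and $n\le k^4$ components. Writing a Gaussian as a fair sign times its modulus, and using Jensen's inequality, we get
$$\mathbf E\Big\|\sum_{j\in K}\sigma_j(\partial_jX)^K\Big\|\le\sqrt{\pi k/2}\ \Lambda(k).$$
By Lemma 3.8,
$$\mathbf E\|X-\mathbf EX\|\le n^{1/4}+C\sum_{k=1}^nk^{-1/2}\le C\sqrt n.\qquad\square$$

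For M$^\natural$-convex functions we move $c$ in directions adapted to the coordinate being observed.

**Lemma 3.9.** *Let $\bar f$ be as in Theorem 3.4. Let $i\in[n]$ and $j\in\{0,\dots,n\}\setminus\{i\}$. If $c-c'$ is a real multiple of $\chi_i-\chi_j$, then $|e_i(c)-e_i(c')|<1$.*

*Proof.* Put $v=\chi_i-\chi_j$. We first verify a form of the known supermodularity of M$^\natural$-convex functions. For $u=\chi_i-\chi_k$ with $k\in\{0,\dots,n\}\setminus\{i\}$, it states that
$$\bar f(x+u)-\bar f(x)\le\bar f(x+tv+u)-\bar f(x+tv)\qquad(x\in\mathbf R^n,\ t\ge0).\tag{15}$$
For $k=j$ this is convexity. Let $k\ne j$, $t>0$ and $\alpha<\alpha'$. With the $0$th coordinate included, $x+\alpha u$ exceeds $x+tv+\alpha'u$ in coordinates $j$ and $k$, and is smaller only in coordinate $i$. Apply (3) to coordinate $k$. It shows that the right derivative along $u$ at the first point is at most the left derivative along $u$ at the second. Letting $\alpha'\downarrow\alpha$ and integrating over $0\le\alpha\le1$ gives (15).

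Now let $x=e(c)$ and $y=e(c')$, and suppose that $y_i-x_i\ge1$. Choose $t\in[0,1)$ so that $z=x+tv$ is congruent to $y$ modulo $\mathbf Z^n$. Then $y_i>z_i$. By (2) on this translate of the lattice, there is $u=\chi_i-\chi_k$ with
$$\bar f(y)+\bar f(z)\ge\bar f(y-u)+\bar f(z+u),$$
where $k=0$ or $y_k\le z_k-1\le x_k-1$. With (15), this gives
$$\bar f(y)+\bar f(x)\ge\bar f(y-u)+\bar f(x+u),$$
contrary to Lemma 3.6. The case $x_i-y_i\ge1$ is symmetric. □

*Proof for Theorem 3.4.* Fix $i$. The $n$ vectors $\chi_i-\chi_j$ with $j\in\{0,\dots,n\}\setminus\{i\}$ form a basis $v_1,\dots,v_n$ of $\mathbf Z^n$. We may therefore take $c=\sum_mt_mv_m$, with the $t_m$ independent and uniformly distributed on $[0,1)$. Put $\xi=e_i(c)$.

Fix all parameters except $t_m$. By Lemma 3.9, the values of $\xi$ lie in a closed interval of length $1$. Also $\xi\equiv-t_m+\text{const}\pmod 1$. Hence $\xi$ is uniformly distributed on that interval. Consequently
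$$W_m=\xi-\mathbf E[\xi\mid t_l,\ l\ne m]$$
is uniformly distributed on $[-1/2,1/2]$ and independent of $(t_l)_{l\ne m}$.

Let $\xi_m=\mathbf E[\xi\mid t_1,\dots,t_m]-b_i$. Then $\xi_m=\mathbf E[\xi_{m-1}+W_m\mid t_1,\dots,t_m]$. Taking the $U_m$ independent of $c$, we obtain from Jensen's inequality
$$\mathbf E\,\psi(\xi_m)\le\mathbf E\,\psi(\xi_{m-1}+W_m)=\mathbf E\,\psi(\xi_{m-1}+U_m).$$
The function $z\mapsto\mathbf E\,\psi(z+U_m)$ is again convex, so iteration from $m=n$ down to $1$ proves (7).

The choice $\psi(z)=z^2$ gives the variance bound. Since
$$\mathbf E\exp(\lambda U_1)=\frac{\sinh(\lambda/2)}{\lambda/2}\le\exp(\lambda^2/24),$$
each $e_i(c)-b_i$ is $n/12$-subgaussian. The last claim follows from (4). □

*Proof for Theorem 3.5.* By adding zero functions, we may assume that $\mathcal T$ contains $[n]$ and all singletons. We have $|\mathcal T|<2n$. Renumber the variables so that every member of $\mathcal T$ is an interval. The vectors $v_m=\chi_m-\chi_{m-1}$, $m\in[n]$, form a basis of $\mathbf Z^n$. Put
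$$\mathcal T_m=\{S\in\mathcal T\mid v_m(S)\ne0\}.$$
An interval belongs to at most two of these families, so $\sum_m|\mathcal T_m|\le4n$.

Let $c-c'$ be a multiple of $v_m$, and put $x=e(c)$, $y=e(c')$ and $\delta=x-y$. Then $\delta(S)$ is an integer for $S\in\mathcal T\setminus\mathcal T_m$. For each $i$ we have $v_m=(\chi_i-\chi_{m-1})-(\chi_i-\chi_m)$, so Lemma 3.9 gives $\|\delta\|\le2$.

Regard $\mathcal T$ as a rooted tree, and attach an extra leaf $0$ as the parent of $[n]$. Send the amount $\delta(S)$ from each $S$ to its parent. This flow is conserved at the interior nodes, so it decomposes into leaf-to-leaf paths that follow its direction. Each path corresponds to a nonzero vector $d=\chi_i-\chi_k$, and uses the edge from $S$ to its parent exactly when $d(S)\ne0$.

Suppose that $|\delta(S)|\ge1$ on every edge of one of these paths. Then $d(S)$ lies between $0$ and $\delta(S)$ for all $S\in\mathcal T$, including the singletons. Convexity of the $\varphi_S$ gives $F(x-d)+F(y+d)\le F(x)+F(y)$, contrary to Lemma 3.6. So every path uses an edge with $0<|\delta(S)|<1$, and such an edge belongs to $\mathcal T_m$. The total weight of the paths is therefore at most $|\mathcal T_m|$. It follows that
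$$\|\delta\|_1\le2|\mathcal T_m|,\qquad\|\delta\|_2^2\le\|\delta\|\,\|\delta\|_1\le4|\mathcal T_m|.$$

Write $c=\sum_mt_mv_m$ with independent uniform parameters, and obtain $c^{(m)}$ by resampling $t_m$. The Efron–Stein inequality [16], summed over the coordinates, gives
$$\mathbf E\|e(c)-b\|_2^2\le\frac12\sum_m\mathbf E\|e(c)-e(c^{(m)})\|_2^2\le2\sum_m|\mathcal T_m|\le8n.\qquad\square$$

## 4 Extremal Examples

We examine test problems for which the distribution of $e(c)$ can be computed exactly. For a univariate convex function $\varphi$, let
$$\bar g(x)=\varphi(x_1)+\sum_{i=2}^n\varphi(x_i-x_{i-1}),\qquad \bar f(x)=\varphi(x([n]))+\sum_{i=1}^{n-1}\varphi(-x_i).$$
The first function is L$^\natural$-convex [9], and the second is laminar convex. In each, the $n$ arguments of $\varphi$ are obtained from $x$ by a unimodular change of variables, and their sum is $x_n$. For uniform $c$, problem $(\mathrm P_c)$ thus splits into $n$ independent univariate problems. For both choices of $\varphi$ below, (H) holds and the integer minimizer is almost surely unique.

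First let $\varphi(z)=z^2$. At the minimizer, each argument is uniformly distributed on $[-1/2,1/2]$. Hence $e_n(c)$ has the law of $S_n=U_1+\dots+U_n$, and (7) is an equality. By symmetry, Hölder's inequality and $\mathbf ES_n^4\le3(\mathbf ES_n^2)^2$, every fixed vector $b'$ satisfies
$$\mathbf E\|e(c)-b'\|\ge\mathbf E|S_n|\ge\frac{(\mathbf ES_n^2)^{3/2}}{(\mathbf ES_n^4)^{1/2}}\ge\frac{\sqrt n}6.$$
The orders in Theorems 3.1 and 3.5 are therefore best possible. So is the order in Corollary 3.2, because an update moves each coordinate by at most $1$. For the same functions, $e_n(c)$ is arbitrarily close to $n/2$ for suitable $c$.

Next let $\varphi(z)=z^2$ for $z\ge0$ and $\varphi(z)=9z^2$ for $z\le0$. Since $\varphi(-1/4)=\varphi(3/4)$, each argument is now uniformly distributed on $[-1/4,3/4]$, and $b_n=n/4$. For $\bar g$, steepest descent from the rounded relaxation solution needs at least $n/4-1/2$ updates on average. From either initial point of Corollary 3.2 it needs only $\mathrm O(\sqrt n)$.
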